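\documentclass[12pt]{extarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\T}{\mathbf{T}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\diam}{diam}

\title{The Limits of Saturation Time Advice\\ for General Metrical Task Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

Rao \cite{Rao} showed that on uniform task systems, predicting when each state will become saturated gives a competitive ratio that depends on the prediction error and not on the number of states. He left general metrics open.

We determine what this advice is worth on every finite metric, up to a sublogarithmic factor, when each prediction is renewed as soon as its state is saturated. The answer is a discrete one-dimensional Hausdorff content $\kappa$. With exact predictions, every deterministic algorithm has competitive ratio $\Omega(\kappa\log\log\kappa/\log\kappa)$, and some algorithm has ratio $O(\kappa)$. Neither bound can be improved. The optimal ratio is $\Theta(n\log\log n/\log n)$ on the $n$-vertex path, and it is $\Theta(\kappa)$ on square grids and on all ultrametrics.

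With error $\eta_0$ per unit of optimal cost, the best ratio that can be guaranteed on metrics of content $\kappa$ is $\Theta(\kappa\sqrt{1+\eta_0})$. Randomized algorithms have ratio $\Omega(\log\kappa)$ on every metric. Thus the advice gives a bounded ratio exactly when the content is bounded.

\newpage

\section{Introduction}

\subsection{Problem Statement}

Without advice, the optimal deterministic competitive ratio of a metrical task system is $2n-1$ on every $n$-point metric \cite{BLS}. On the uniform metric, Rao \cite{Rao} lowered it to $O(\sqrt{1+\eta_0})$ using one prediction per state: the time at which that state will have accumulated one unit of cost. Here $\eta_0$ bounds the prediction error. He asked whether advice also helps on general metrics. We ask how much \emph{this} advice helps, metric by metric.

Let $(S,d)$ be a finite metric in which distinct states are at distance at least $1$. Its \emph{content} is
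\[
\kappa=\min\Big\{\sum_i(1+\diam C_i)\ :\ C_1,C_2,\dots\text{ is a partition of }S\Big\}.
\]
Let $R(S)$ be the optimal deterministic ratio when the next saturation time of every state is always known exactly. Our main result is that, for every $S$,
\[
\Omega\Big(\kappa\,\frac{\log\log\kappa}{\log\kappa}\Big)\ \le\ R(S)\ \le\ O(\kappa),
\]
with absolute constants, and that both ends are attained.

\begin{center}
\begin{tabular}{llll}
\toprule
Metric & Content & $R(S)$ & Source\\
\midrule
uniform & $2$ & $\Theta(1)$ & \cite{Rao}\\
any ultrametric & $\kappa$ & $\Theta(\kappa)$ & Theorems \ref{thm:lower}, \ref{thm:upper}\\
$\sqrt n\times\sqrt n$ grid & $2\sqrt n-1$ & $\Theta(\sqrt n)$ & Theorems \ref{thm:lower}, \ref{thm:upper}\\
path on $n$ vertices & $n$ & $\Theta(n\log\log n/\log n)$ & Theorems \ref{thm:lower}, \ref{thm:path}\\
\bottomrule
\end{tabular}
\end{center}

Theorems \ref{thm:upper} and \ref{thm:error} give the worst case dependence on the error, and Theorem \ref{thm:rand} treats randomization. Our lower bounds are not restricted to algorithms that work in phases.

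\subsection{Definitions}

We write $n=|S|\ge2$ and $D=\diam S$. An input $\T$ is a sequence of \emph{tasks} $\T^t\in[0,\infty)^S$. A \emph{schedule} $\bsigma$ starts at $\bsigma(0)=s_1$ and pays $d(\bsigma(t-1),\bsigma(t))+\T^t[\bsigma(t)]$ at time $t$. An online algorithm $A$ picks $\bsigma(t)$ after seeing $\T^t$. Its total cost is $c_A$, and $\OPT$ is the least cost of any schedule. It is \emph{$R$-competitive} if $c_A-R\cdot\OPT$ is bounded above independently of the input. We write $O_S(1)$ for a quantity bounded in terms of the metric alone. All other implied constants are absolute. Graphs are connected and unweighted, and carry the shortest path metric.

In \cite{BLS,Rao}, a state is \emph{saturated} once its costs in the current \emph{phase} add up to at least $1$, and the phase ends when all states are saturated. Rao's \emph{PST oracle} predicts all the saturation times at the start of each phase.

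The \emph{Renewed Saturation Time (RST) oracle} gives each state its own clock. State $s$ has a load, initially $0$, to which task $t$ adds $\T^t[s]$. If the load is then at least $1$, we say that $s$ is \emph{saturated at time $t$} and reset the load to $0$. At time $0$, and together with each task that saturates $s$, the oracle predicts the next time at which $s$ will be saturated. If there is no such time, the correct answer is $|\T|+1$. The error $\eta$ is the sum of the absolute errors of all predictions, and the oracle is \emph{exact} if $\eta=0$. An input has \emph{error rate} at most $\eta_0$ if $\eta\le\eta_0\cdot\OPT$. This takes the place of Rao's bound on the error per phase. We let $R(S)$ be the infimum of the ratios of deterministic algorithms with an exact RST oracle.

Finally, $\psi(x)$ is the least integer $k\ge2$ with $k^k>x$. Thus $\psi(x)=\Theta(\log x/\log\log x)$ for large $x$.

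\subsection{Previous Work}

\subsubsection{Metrical Task Systems}

Phases and saturation were introduced by Borodin, Linial, and Saks \cite{BLS} to bound $\OPT$ from below. We use their argument in the following form. A \emph{pass} of a set $B\subseteq S$ is a time interval in which every state of $B$ is saturated at least once.

\begin{lemma}\label{lem:pass}
If a schedule stays in $B$ throughout an interval containing $k$ disjoint passes of $B$, it pays at least $\lfloor k/2\rfloor$ in that interval, not counting its transition at the first step.
\end{lemma}

\begin{proof}
Group the passes into consecutive pairs. During the span of a pair, the schedule either moves or stays in a state that is saturated twice. Either costs at least $1$.
\end{proof}

We also need a standard property of work functions. Let $\ell$ be an integer metric on a finite set, and let $\phi$ be an integer function that is $1$-Lipschitz for $\ell$. Call $i$ \emph{free} if $\phi(i)<\phi(j)+\ell(i,j)$ for all $j\ne i$. Every minimizer of $\phi$ is free.

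\begin{lemma}\label{lem:free}
For each $i$ there is a free $j$, possibly $i$ itself, with $\phi(i)=\phi(j)+\ell(i,j)$.
\end{lemma}

\begin{proof}
Among the $j$ satisfying the equation, take one with least $\phi(j)$. If $\phi(j)=\phi(j')+\ell(j,j')$ for some $j'\ne j$, then $j'$ also satisfies the equation, by the triangle inequality and the Lipschitz condition. This contradicts the choice of $j$.
\end{proof}

For randomized algorithms we use a theorem of Bubeck, Coester, and Rabani \cite{BCR}: on every metric with more than $k$ points, the randomized competitive ratio of the $k$-server problem is $\Omega(\log k)$. It is the only result our proofs take from elsewhere, and only Theorem \ref{thm:rand} needs it.

\subsubsection{Machine Learned Advice}

Rao's Last Predicted State (LPS) algorithm waits in the unsaturated state with the latest prediction. This parallels the use of next request times for caching by Lykouris and Vassilvitskii \cite{LV}. Dallot et al.\ \cite{DEGPS} also combine saturation with unreliable advice, again on the uniform metric.

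The closest results on other metrics concern weighted paging with exact next request times, that is, weighted stars. Jiang, Panigrahi, and Sun \cite{JPS} proved that for geometrically growing weights and cache size $k$, the ratio remains $\Omega(k)$ for deterministic algorithms and $\Omega(\log k)$ for randomized ones. Antoniadis et al.\ \cite{ACEPS} found the randomized bound independently. Bansal et al.\ \cite{BCKPV} gave matching upper bounds in terms of the number of distinct weights. Our Lemma \ref{lem:queue} abstracts the method of \cite{JPS}: issue a block of already announced requests that includes the algorithm's position, and compare with an average of static solutions. We know of no earlier bound for advice of this kind that applies to every metric, or that gives the ratio on the path.

Known positive results for general metrics use predictions about an optimal solution, such as its states \cite{ACEPS}, dual variables \cite{CTT}, or value function \cite{LLH}. A saturation time depends only on the costs of one state, and does not involve the metric.

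\section{Results}

We first explain why predictions must be renewed. We then prove the lower bound, show that it is tight on the path, and give the general upper bound.

\subsection{A Motivating Discussion}

There are two obvious ways to treat a general metric. We can ignore the advice and get ratio $2n-1$, or we can run LPS as if the metric were uniform and get ratio $O(D)$. With one set of predictions per phase, nothing does substantially better.

\begin{theorem}\label{thm:pst}
On every metric, every deterministic algorithm with an exact PST oracle has competitive ratio at least $\min(n,D)/4$.
\end{theorem}

\begin{proof}
At the start of a phase, choose a state $z$ at distance at least $D/2$ from the algorithm. The phase has $n+2$ tasks. The first costs $1$ in every state but $z$. Each of the next $n$ costs $1$ in the algorithm's current state, unless that state is $z$. The last costs $1$ in $z$. All other costs are $0$. The saturation times are therefore fixed in advance.

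The algorithm pays at least $D/2$ if it reaches $z$ during the phase, and at least $n$ otherwise. The entries of all tasks in the phase sum to at most $2n$. Over $J$ phases, moving to the best fixed state thus costs at most $2J+D$.
\end{proof}

For example, take two unit cliques of $n/2$ states at distance $n$ from each other. The PST oracle leaves the ratio at $\Omega(n)$, because one distant state can hold the phase open. The content is at most $4$, so Theorem \ref{thm:upper} will give a constant ratio with the RST oracle. We use the RST oracle from now on.

\subsection{A Lower Bound for Every Metric}

\begin{theorem}\label{thm:lower}
Every metric satisfies
\[
R(S)\ \ge\ \frac{\kappa}{840\,\psi(\kappa)}.
\]
If $S$ is an ultrametric or a square grid, then $R(S)=\Omega(\kappa)$.
\end{theorem}

Here is the idea. The announced saturation times arrange the states in a queue. To charge the algorithm's state, the adversary must first charge every state ahead of it, which raises $\OPT$. The adversary therefore wants the states near the algorithm to be near the front of the queue, wherever the algorithm goes. It can arrange this on a set that has few points in any small region.

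Call $U\subseteq S$ \emph{sparse} if $|U\cap C|\le1+\diam C$ for every nonempty $C\subseteq S$. Summing over an optimal partition gives $|U|\le\kappa$. In a graph, a shortest path of length $D$ is sparse, so graphs have $\kappa=D+1$. The next lemma is a discrete form of Frostman's lemma, proved by Vitali's covering argument.

\begin{lemma}\label{lem:sparse}
There is a sparse set with at least $\kappa/4$ points.
\end{lemma}

\begin{proof}
Let $U$ be a maximal sparse set. Every state $y$ lies in a set $C_y$ with $|U\cap C_y|>\diam C_y$. Indeed, for $y\in U$ take $\{y\}$, and otherwise take a set on which $U\cup\{y\}$ violates sparsity.

Go through the sets $C_y$ by decreasing diameter, and keep each one that is disjoint from those already kept. Every state is within distance $\diam C$ of some kept set $C$. These neighborhoods cover $S$ and have diameters at most $3\diam C$. Shrinking them to a partition gives
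\[
\kappa\le\sum_{C\text{ kept}}(1+3\diam C)\le4\sum_{C\text{ kept}}|U\cap C|\le4|U|.\qedhere
\]
\end{proof}

The \emph{queue game} on a set $U\subseteq S$ is played as follows. The adversary keeps a linear order on $U$, called the queue. Let $x_0=s_1$. In round $i\ge1$ the adversary is shown a state $x_i\in S$. It must \emph{pop} a prefix $P_i$ of the queue, and $P_i$ must contain $x_i$ if $x_i\in U$. It then chooses any new queue that agrees with the old one on $U\setminus P_i$. A strategy has \emph{overhead} $\omega$ if it always achieves
\[
\sum_i|P_i|\le\omega\sum_i\max\{1,d(x_{i-1},x_i)\}+O_S(1).
\]

\begin{lemma}\label{lem:queue}
If the queue game on $U$ has a strategy with overhead $\omega$, then $R(S)\ge|U|/\omega$.
\end{lemma}

\begin{proof}
Fix an algorithm $A$ and a number of rounds $N$, and let $m=|U|$. Every task costs $1$ in all states outside $U$, so these states are always predicted to be saturated at the next step. Within $U$, a \emph{request} to $y$ costs $1$ in $y$ and $0$ elsewhere, and a \emph{blank} task costs $0$.

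Each $y\in U$ has an \emph{appointment}, which is the announced time of its next request. Appointments lie in the future and increase strictly along the queue. Let $g_i=(m+2)^{N-i}$. We maintain that after round $i$, the current time and all appointments are multiples of $g_i$. The first appointments are $g_0,2g_0,\dots,mg_0$.

In round $i$, let $x_i$ be the current state of $A$, and obtain $P_i$ and the new queue from the strategy. Let $e$ be the last appointment in $P_i$, or the current time if $P_i$ is empty. The round will end at time $e+g_i$. The appointments outside $P_i$ are multiples of $(m+2)g_i$ greater than $e$. So at least $m$ multiples of $g_i$ lie strictly between the end of the round and the first of them, and also between any two of them. We can therefore choose new appointments for $P_i$, after the end of the round, that realize the new queue. Now play the round. Request each $y\in P_i$ at its old appointment and announce its new one. Fill the other times with blank tasks.

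After round $N$, play out the $m$ remaining appointments, announcing $|\T|+1$ at each, and stop. All predictions are exact.

Some task of round $i$ costs $1$ in $x_i$. So $A$ pays at least $\max\{1,d(x_i,x_{i+1})\}$ in this round, where $x_{i+1}$ is its state at the end. Hence $c_A\ge N$, and the number of requests is at most $\omega c_A+O_S(1)$. Staying in the least requested state of $U$ shows that $\OPT\le(\omega/m)c_A+O_S(1)$. Let $N\to\infty$.
\end{proof}

The main step is to find a strategy with small overhead. Nested zones whose sizes double, as in the tape simulation of Hennie and Stearns \cite{HS}, lead to overhead $O(\log m)$. We use zones that grow by a factor $k=\psi(m)$, so that only $k$ levels are needed. Rebuilding a zone is then $k$ times too expensive. We avoid rebuilding while the algorithm moves steadily outward at that scale. When it does not, it wastes distance, and the waste at all scales together is at most the distance it travels.

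\begin{lemma}\label{lem:zones}
The queue game on a sparse set $U$ of $m\ge1$ points has a strategy with overhead $210\,\psi(m)$.
\end{lemma}

\begin{proof}
Replace $d$ by $\min(d,m)$. Distinct states remain at distance at least $1$, the set $U$ remains sparse, and the claim only becomes stronger. Let $k=\psi(m)$ and $r_j=k^j$ for $0\le j\le k$. All distances are less than $r_k$.

\medskip\noindent\textbf{Step 1: Zones.}
Keep \emph{anchors} $c_0,\dots,c_k\in S$, all initially $x_0$. Suppose the adversary is shown $x$. The round is \emph{idle} if $x=c_0$. Otherwise its \emph{level} is the largest $j$ with $d(x,c_j)\ge r_j$, which satisfies $0\le j<k$, and we move $c_0,\dots,c_j$ to $x$. Thus $c_0$ is always the last state shown.

Put $\rho_j=d(c_j,c_{j+1})$. We always have $\rho_j<r_{j+1}$. This holds after a round of level $j$ by the maximality of $j$. Rounds of higher level set $\rho_j$ to $0$, and other rounds do not change it. It follows that the zones
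\[
W_j=\{y\in U: d(y,c_j)\le2r_j\}
\]
satisfy $W_0\subseteq W_1\subseteq\dots\subseteq W_k=U$. By sparsity, $|W_j|\le1+4r_j\le5r_j$.

\medskip\noindent\textbf{Step 2: The queue.}
The queue lists $W_0$ in a fixed order, then $W_1\setminus W_0$, then $W_2\setminus W_1$, and so on. Within $W_{j+1}\setminus W_j$, it lists first the points with $d(y,c_{j+1})\ge\rho_j-2r_j$ and then the others. Each of these two groups is sorted by increasing distance from $c_{j+1}$, with ties broken by a fixed order.

An idle round pops $W_0$. Consider a round of level $j$, and let primes denote values after the round. Call it \emph{outward} if $\rho_j'\ge\rho_j+r_j/2$, and \emph{wasteful} otherwise. A wasteful round pops $W_{j+1}$. An outward round pops only
\[
P=\{y\in W_{j+1}:\ \rho_j-2r_j\le d(y,c_{j+1})\le\rho_j'+2r_j\}.
\]

We check that these moves are legal. The anchors above level $j$ do not move, so the set $W_{j+1}$ and the order of the points outside it do not change. If $x\in U$, then $x\in W_j'\subseteq W_{j+1}$. This settles wasteful rounds. In an outward round, the triangle inequality gives $W_j\cup W_j'\subseteq P$. The set $P$ consists of $W_j$ and an initial segment of $W_{j+1}\setminus W_j$, so it is a prefix of the old queue. Both queues order $W_{j+1}\setminus P$ in the same way: first the points farther than $\rho_j'+2r_j$ from $c_{j+1}$, then those closer than $\rho_j-2r_j$, each group by increasing distance.

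\medskip\noindent\textbf{Step 3: Wasteful rounds.}
Let $V_j$ be the distance traveled so far by $c_j$. The quantity $V_j-V_{j+1}-\rho_j$ starts at $0$ and changes only in rounds of level at least $j$. In a round of level $j$ it grows by
\[
d(c_j,x)-(\rho_j'-\rho_j).
\]
This is nonnegative, and it is at least $r_j/2$ if the round is wasteful. In a round of higher level it grows by $d(c_j,x)-d(c_{j+1},x)+\rho_j\ge0$.

So if there are $f_j$ wasteful rounds of level $j$ in all, then at the end $V_j-V_{j+1}\ge f_jr_j/2$. Write $V=V_0=\sum_id(x_{i-1},x_i)$. We obtain $V_j\le V$ for all $j$, and
\begin{equation}\label{eq:waste}
\sum_{j<k}f_jr_j\le2V.
\end{equation}
Each round of level $j$ moves $c_j$ by at least $r_j$, so there are at most $V/r_j$ such rounds. Hence at most $2V/r_{j+1}$ rounds have level above $j$.

\medskip\noindent\textbf{Step 4: Outward rounds.}
Divide the outward rounds of level $j$ into \emph{runs}, cutting at every wasteful round of level $j$ and at every round of higher level. There are at most $1+f_j+2V/r_{j+1}$ runs.

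During a run, $c_{j+1}$ is fixed, and the intervals $[\rho_j,\rho_j']$ have disjoint interiors and lengths at least $r_j/2$. A round of the run pops $y$ only if its interval meets the interval of length $4r_j$ centered at $d(y,c_{j+1})$. At most $10$ of them do so. The run therefore pops at most $10|W_{j+1}|\le50r_{j+1}$ points in total.

The number of points popped in all rounds of level $j$ is thus at most
\[
50r_{j+1}\Big(1+f_j+\frac{2V}{r_{j+1}}\Big)+5r_{j+1}f_j=50r_{j+1}+55k\,f_jr_j+100V.
\]
By \eqref{eq:waste}, the sum over $j<k$ is at most $210kV+100r_k$. An idle round adds nothing to $V$ and pops at most $5$ points. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Lemma \ref{lem:sparse} gives a sparse set of size $m$ with $\kappa/4\le m\le\kappa$. Lemmas \ref{lem:queue} and \ref{lem:zones} give $R(S)\ge m/(210\,\psi(m))$, which proves the first claim.

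For the second, suppose that a set $U$ carries an ultrametric $d'$ such that, for distinct $x,x'\in U$, the closed $d'$-ball of radius $d'(x,x')$ about $x$ has at most $2d(x,x')$ points. Then overhead $2$ is possible. Ignore states outside $U$, and keep the queue sorted by $d'$-distance from the last state $x\in U$ that was shown, with ties broken by a fixed order. (The first such state costs at most $|U|$ pops.) When $x'\in U$ is shown, pop the ball above. Every point outside it has the same $d'$-distance to $x$ as to $x'$, so this is legal.

If $d$ is an ultrametric, take $d'=d$ and the set from Lemma \ref{lem:sparse}. A ball of radius $r\ge1$ has diameter at most $r$, so it has at most $2r$ points of $U$. This gives $R(S)\ge\kappa/8$.

For the grid $\{0,\dots,p-1\}^2$, choose $h$ with $4^h\le p<4^{h+1}$. Let $U$ consist of the $4^h$ points whose two coordinates are written in base $4$ with $h$ digits from $\{0,3\}$. Put $d'(x,x')=4^i$, where $i\ge0$ is the highest digit position at which $x$ and $x'$ differ. The ball has $4^{i+1}$ points, and $d(x,x')\ge3\cdot4^i-(4^i-1)>2\cdot4^i$. So $R(S)\ge4^h/2>p/8$, while $\kappa=2p-1$.
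\end{proof}

On graphs, the general bound does not depend on our having set the saturation threshold to $1$. Take $U$ to be a shortest path of length $D$, and replace every cost $1$ in Lemma \ref{lem:queue} by a number at least $1$ that exceeds all thresholds in use. The offline schedule steps to a neighbor in $U$ whenever its own state is requested. This loses only a factor $2$.

\subsection{Tightness on the Path}

The factor $\psi(\kappa)$ lost in Theorem \ref{thm:lower} is one that an algorithm can really gain.

\begin{theorem}\label{thm:path}
If some walk of length at most $L$ visits every state, then $R(S)=O(L/\psi(L))$. In particular, every $n$-vertex graph has $R(S)=O(n\log\log n/\log n)$, and the path has $R(S)=\Theta(n\log\log n/\log n)$.
\end{theorem}

Our algorithm travels along the walk and waits in each region until that region completes a pass. Suppose that a region it has left behind will not complete its next pass for a long time. Then it is worth going back to wait there, because many other regions will complete passes in the meantime. To prevent this, the adversary must keep saturating the regions left behind. We show that most of them complete about $\psi(L)$ passes during a single trip.

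\begin{proof}
We may assume $L\ge4$. Let $K$ be the largest integer with $K^2(1+K^2)^{2K}\le L$, so that $K\ge1$ and $K=\Theta(\psi(L))$. Let $N=\lfloor L/K\rfloor+1$. Give each state the coordinate in $[0,L]$ of its first appearance on the walk. For $1\le i\le N$, the \emph{block} $B_i$ consists of all states within distance $K$ of a state with coordinate in $[(i-1)K,iK)$. Then
\begin{equation}\label{eq:blocks}
d(x,y)\le K(|i-j|+3)\qquad\text{for }x\in B_i,\ y\in B_j.
\end{equation}

\medskip\noindent\textbf{Step 1: Epochs.}
Consider an epoch whose first task is $t_0+1$. A nonempty block is \emph{live} at time $t\ge t_0$ if tasks $t_0+1,\dots,t$ can be served inside it at cost less than $K$, with a free choice of starting state. Other blocks are \emph{dead}, and they stay dead for the rest of the epoch. The epoch ends as soon as all blocks are dead. The algorithm then drops what it is doing and serves the current task in a cheapest state of $S$. A schedule paying less than $K$ in an epoch stays within one block, so every schedule pays at least $K$ in each completed epoch.

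A nonempty block \emph{rings} at the first time by which all its states have been saturated since its previous ring, or since $t_0$ if it has not yet rung. By Lemma \ref{lem:pass}, a block that has rung $2K$ times is dead. The exact oracle tells us the next ring time $\tau_i$ of block $i$, and a state of $B_i$ whose next saturation time is $\tau_i$.

\medskip\noindent\textbf{Step 2: The algorithm.}
The algorithm keeps a pointer $p$, initially the least live index. To \emph{visit} block $i$, it waits in the state just described through time $\tau_i-1$, at processing cost less than $1$. On seeing task $\tau_i$, it moves $p$ to a block that is still live, as specified below. It serves that task in a cheapest state of $B_p$, at processing cost less than $K$.

Call a live block $i\le p$ \emph{late} if at least $K(p-i+1)$ live blocks $j$ have $\tau_j\le\tau_i$. The first stage of the epoch repeats the following.
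\begin{itemize}
\item If some block is late, visit it and move the pointer to the least live index that is at least $p$. Call this a \emph{detour}.
\item Otherwise, visit $p$ and move the pointer to the least live index greater than $p$. Call this an \emph{advance}.
\end{itemize}
When the required index does not exist, the second stage begins. From then on the pointer is always moved to the least live index, and the algorithm repeatedly visits $p$.

\medskip\noindent\textbf{Step 3: At most $2N/K$ blocks survive the first stage.}
Suppose that the second stage is reached. Let $p_1<\dots<p_M$ be the blocks visited in advances. Let $u_\beta$ be the time at which advance $\beta$ is chosen, and let $u_{M+1}$ be the end of the first stage. The pointer moves past a live block only by an advance, so every survivor is some $p_\alpha$.

Let $i=p_\alpha$ be a survivor, let $\alpha\le\beta\le M$, and put
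\[
\beta'=\beta+K(p_\beta-i+1).
\]
We claim that if $\beta'\le M+1$, then $i$ rings in $(u_\beta,u_{\beta'}]$. The $K(p_\beta-i+1)$ blocks $p_\beta,\dots,p_{\beta'-1}$ are all live at time $u_\beta$, and all ring in this interval. Block $i$ is not late at time $u_\beta$, so at that time one of them has a next ring time greater than $\tau_i$. This proves the claim.

Call $\alpha$ \emph{dense} if $p_\beta-p_\alpha\le K(\beta-\alpha)$ whenever $\alpha\le\beta\le M$. For dense $\alpha$,
\[
\beta'-\alpha+1\le(1+K^2)(\beta-\alpha+1).
\]
If also $\alpha+(1+K^2)^{2K}\le M+1$, we can apply the claim $2K$ times in succession, starting at $\beta=\alpha$. Then $p_\alpha$ rings $2K$ times and cannot survive. So at most $(1+K^2)^{2K}\le L/K^2\le N/K$ survivors have a dense index.

We count the other indices by the rising sun argument. Take the least index $\alpha$ that is not dense, and choose $\beta>\alpha$ with $\beta-\alpha<(p_\beta-p_\alpha)/K$. Cross out $\alpha,\dots,\beta-1$, and repeat among the indices from $\beta$ onward. Every index that is not dense gets crossed out. The intervals $[p_\alpha,p_\beta)$ are disjoint, so at most $N/K$ indices are crossed out.

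\medskip\noindent\textbf{Step 4: The cost of an epoch.}
The first and last transitions of the epoch cost $O(L)$. So does the visit, if any, that is cut short by the end of the epoch or of the input. Apart from these, \eqref{eq:blocks} shows that a visit to $i$ in which the pointer goes from $p$ to $p'$ costs at most
\[
K\big(2|p-i|+|p-p'|+8\big).
\]
The pointer travels at most $3N$ in total. There are at most $N$ advances. By Step 3, the second stage has at most $2K\cdot2N/K=4N$ completed visits.

During a detour to $i$, at least $K(p-i+1)$ blocks ring that were live when it began. A block is counted in this way at most $2K$ times. So the sum of $p-i+1$ over all completed detours is at most $2N$.

The epoch therefore costs $O(KN)=O(L)$, plus the smallest entry of its last task if it is completed. Every schedule pays at least that entry. Hence $c_A\le O(L)(\OPT/K+1)+\OPT$, which proves the first claim. On a graph, a walk around a spanning tree lets us take $L=2n$. The path has $\kappa=n$, so Theorem \ref{thm:lower} gives the matching lower bound.
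\end{proof}

\subsection{The General Upper Bound and the Effect of Error}

\begin{theorem}\label{thm:upper}
On every metric there is a deterministic algorithm that is $O(\kappa\sqrt{1+\eta_0})$-competitive on inputs of error rate at most $\eta_0$. It does not need to know $\eta_0$. In particular, $R(S)=O(\kappa)$.
\end{theorem}

We run Rao's LPS algorithm near one part of an optimal partition, and choose the part with a work function. Combining algorithms on clusters in this way is familiar from unfair task systems \cite{Seiden}. We enlarge the parts so that the offline schedule cannot switch between them cheaply.

\begin{proof}
Let $C_1,C_2,\dots$ be an optimal partition and $w_i=1+\diam C_i$. Let $B_i$ be the set of states within distance $w_i$ of $C_i$, so that $\diam B_i\le3w_i$. For $i\ne j$, let $\ell(i,j)$ be the largest distance between a state of $B_i$ and a state of $B_j$, rounded up. With $\ell(i,i)=0$ this is an integer metric, and
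\begin{equation}\label{eq:ell}
\ell(i,j)\le d(x,y)+3w_i+3w_j+1\qquad\text{for }x\in B_i,\ y\in B_j.
\end{equation}

\medskip\noindent\textbf{Step 1: The algorithm.}
Keep a $1$-Lipschitz integer function $\phi$ on the indices, initially $0$, and a free \emph{active} index $a$, initially the one with $s_1\in C_a$. To \emph{charge} is to add $1$ to $\phi(a)$ and then replace $a$ by the index that Lemma \ref{lem:free} gives for it. Since $a$ was free and all values are integers, $\phi$ stays $1$-Lipschitz. The value of $\phi$ at the active index rises by $1$ with each charge and falls by the $\ell$-length of each switch. So the switches have total $\ell$-length at most $\sum_i\phi(i)$.

The algorithm is always conducting a pass of $B_a$. A state of $B_a$ is \emph{pending} if it has not been saturated in this pass, the current task included. If some state is pending, serve task $t$ in the pending state with the latest prediction, breaking ties by a fixed order.

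Otherwise the pass ends. Charge once, and set $b(i)=\min_{s\in B_i}\T^t[s]$ for every $i$. While $b(a)\ge1$, subtract $1$ from $b(a)$ and make an \emph{extra} charge. Then serve task $t$ in a cheapest state of $B_a$. Its processing cost is at most $1$ plus the number of extra charges just made. The next pass starts at time $t+1$.

\medskip\noindent\textbf{Step 2: The online cost.}
Suppose that a completed pass of $B_i$ uses $u$ pending states, whose predictions have total error $e$. As in \cite{Rao}, their predictions are nonincreasing while their true saturation times strictly increase. For $j\le u/2$, the errors of the $j$th and the $(u+1-j)$th of them therefore add up to at least $u+1-2j$. So $e\ge\lfloor u^2/4\rfloor$, and $u\le1+2\sqrt e$.

Apart from switches and extra charges, the pass costs at most $(u+1)(3w_i+1)\le8w_i(1+\sqrt e)$. Each prediction is counted in at most one pass, namely the one containing its true saturation time. Let $\Phi$ be the final maximum of $\phi$. The algorithm completes at most $\Phi$ passes of each $B_i$, and the switches and extra charges contribute at most $2\sum_i\phi(i)\le2\kappa\Phi$. An unfinished pass costs $O_S(1)$. The Cauchy--Schwarz inequality and $\sum_iw_i^2\le\kappa^2$ now give
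\begin{equation}\label{eq:online}
c_A\le10\kappa\Phi+8\kappa\sqrt{\Phi\eta}+O_S(1).
\end{equation}

\medskip\noindent\textbf{Step 3: The offline cost.}
Give an optimal schedule a \emph{label}, initially the index of the part containing $s_1$. It keeps label $i$ while it is in $B_i$. When it leaves $B_i$, it takes the index of the part that it is then in. A \emph{stay} is a maximal time interval with a constant label.

A stay with label $i$ begins in $C_i$, and the next stay begins outside $B_i$, at distance more than $w_i\ge1$ from there. So there are at most $\OPT+1$ stays. Applying \eqref{eq:ell} to the first states of consecutive stays shows that the label changes have total $\ell$-length at most $8\,\OPT+3\kappa$.

Consider a stay with label $i$ in which the schedule pays $c$. During this stay, $\phi(i)$ receives at most $c$ extra charges. Among the algorithm's passes of $B_i$ that end in the stay, all but possibly the first lie inside it. By Lemma \ref{lem:pass}, there are at most $2c+2$ of them.

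Now follow the value of $\phi$ at the current label. Label changes raise it by at most $8\,\OPT+3\kappa$ in total, and charges raise it by at most $5\,\OPT+2$. Since $\phi$ is $1$-Lipschitz, $\Phi\le13\,\OPT+O_S(1)$. Substituting this and $\eta\le\eta_0\OPT$ into \eqref{eq:online} proves the theorem.
\end{proof}

In the worst case, the effects of content and error do multiply.

\begin{theorem}\label{thm:error}
For every integer $D\ge2$ and every $\eta_0\ge0$, there is a metric with minimum distance $1$ and content $\kappa=D+1$ on which every deterministic algorithm has ratio $\Omega(\kappa\sqrt{1+\eta_0})$ at error rate $\eta_0$.
\end{theorem}

\begin{proof}
Let $u\ge1$ be the largest integer with $u(u-1)\le\eta_0$. Take $uD+1$ pairs of states, with distance $1$ within a pair and $D$ between pairs. Every partition has either a part of diameter $D$ or at least $uD+1$ parts, so $\kappa=D+1$.

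The input consists of groups of $u$ tasks. Each task costs $D$ in both states of the pair that the algorithm occupies, and $0$ elsewhere. The last task of a group costs an additional $1$ in every state. Each prediction names the next time at which a group ends, or $|\T|+1$ if there is none. The error in a group is $2\sum_{j<u}(u-j)=u(u-1)$. Every schedule pays at least $1$ per group, so the error rate is at most $\eta_0$.

The algorithm pays at least $uD$ per group. The average state incurs less than $2$ per group. So the ratio is at least $uD/2$.
\end{proof}

\subsection{Comment on Randomized Algorithms}

Randomization does not enlarge the class of metrics on which the advice gives a bounded ratio.

\begin{theorem}\label{thm:rand}
On every metric, every randomized algorithm with an exact RST oracle has competitive ratio $\Omega(\log\kappa)$ against an oblivious adversary.
\end{theorem}

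If every task saturates every state, the oracle reveals nothing. This costs $\OPT$ one unit per task, which is affordable on a well separated set of states.

\begin{proof}
Take a sparse set $U$ of size $m\ge\kappa/4$ and put $q=\lfloor\sqrt{m/3}\rfloor$. We may assume $q\ge3$. A ball of radius $q$ contains at most $3q$ points of $U$, so we can greedily choose a set $X$ of $q$ points with pairwise distances at least $q$. On $X$, the integer metric $\ell=\lceil d/q\rceil$ satisfies $d\le q\ell\le2d$.

View the $(q-1)$-server problem on $X$ as the problem of moving a token, the uncovered point, so that it avoids each request. Let $\OPT_X$ be its optimal cost. We turn an $R$-competitive algorithm $A$ with advice into a $4R$-competitive token algorithm without advice. Then $R=\Omega(\log q)$ by \cite{BCR}.

Keep a $1$-Lipschitz integer function $\phi$ on $(X,\ell)$, initially $0$, and keep the token on a free point. Requests to points that are not free are ignored. On a request to a free point $x$, raise $\phi(x)$ to $\min_{y\ne x}(\phi(y)+\ell(x,y))$, so that $x$ is no longer free. Then give $A$ a task that costs $1$ in the free points of $X$ and $2D$ in all other states. Predicting the next time step for every state is exact. Move the token to the state of $A$ if that state is a free point, and to any free point otherwise. In the second case $A$ pays $2D$, which covers the token's deviation. So the token pays at most $c_A+D$.

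It remains to bound $\OPT$ for the tasks given to $A$. An optimal token is never on a point when that point is raised, so $\phi$ at its position is at most the $\ell$-length of its path. Thus $q\min\phi\le2\,\OPT_X$ at the end. Each task raises $\sum_x\phi(x)$ by at least $1$, so there are at most $q\min\phi+O_S(1)$ tasks.

Build a schedule backward, starting from a minimizer of the final $\phi$. Suppose it serves a task at a point $y$ that is free at that time. Then $\phi(y)$ was not raised for this task. Serve the previous task at the free point that Lemma \ref{lem:free} gives for $y$ and the previous $\phi$. The $\ell$-lengths of these moves telescope to at most $\min\phi$, and each task costs $1$. Hence
\[
\OPT\le2q\min\phi+O_S(1)\le4\,\OPT_X+O_S(1).\qedhere
\]
\end{proof}

In Theorems \ref{thm:lower} and \ref{thm:rand}, every nonzero task entry is at least $1$. On such inputs the RST predictions determine the PST predictions, so both bounds hold for algorithms that have both oracles.

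\section{Conclusion}

All $n$-point metrics are equally hard for deterministic algorithms without advice. Saturation time advice separates them according to their content. Rao's guarantee extends, up to a constant factor, to exactly the families of bounded content. On every metric the optimal ratio with exact advice lies between $\Omega(\kappa/\psi(\kappa))$ and $O(\kappa)$, with the path at the lower end and the grid at the upper end.

\subsection{Future Work}

The path and the grid show that content alone cannot determine $R(S)$ up to a constant factor, and we do not know a geometric quantity that does. Our dependence on $\eta_0$ is optimal in the worst case over metrics of a given content, but we have not determined it for each metric. For randomized algorithms we have characterized only when the ratio is bounded. Finally, on metrics other than graphs, it remains to determine what can be gained by giving different states different saturation thresholds.

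\end{document}
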